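# On the best convergence rates of triangular double weak splittings of the Poisson matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar, Mishra and Mishra (2022) introduced double $K$-weak splittings $A=P-R-S$ of type II and proved theorems for choosing the faster of two splittings. We ask how fast the best splitting in a class can be. We answer this up to constant factors when $K=\mathbb R^n_+$, $A$ is the five-point Poisson matrix on a uniform square grid of mesh size $h$, and $P$ is triangular in some ordering of the $n$ unknowns. Let $W$ be the iteration matrix. A splitting that is of both types I and II satisfies $\varrho(W)\ge1-24h$, and we construct one with $\varrho(W)\le1-h/6$. This class therefore lies strictly between the regular splittings, for which $1-\varrho(W)=O(h^2)$, and type II alone, which allows $\varrho(W)=0$. If $P$ has only $O(n)$ nonzero entries, then either type alone forces $1-\varrho(W)=O(h^2)$, whatever the positions and signs of these entries.

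**Keywords:** linear system; iterative method; double splitting; comparison theorem; lower bound; random walk

**MSC 2020:** 65F10, 15B48, 65N22

## 1. Introduction

Let $Ax=b$ be a non-singular real system of order $n$. A double splitting $A=P-R-S$, with $P$ non-singular, defines Woźnicki's scheme [17]

$$x^{i+1}=P^{-1}Rx^i+P^{-1}Sx^{i-1}+P^{-1}b .$$

Its convergence factor is the spectral radius $\varrho(W)$ of

$$W=\begin{pmatrix}P^{-1}R&P^{-1}S\\ I&O\end{pmatrix}.$$

The convergence theory rests on sign conditions. The double splitting is

- *regular* if $P^{-1},R,S\ge0$;
- *weak of type I* if $P^{-1}R,\ P^{-1}S\ge0$;
- *weak of type II* if $RP^{-1},\ SP^{-1}\ge0$.

A weak splitting with $P^{-1}\ge0$ is *weak regular*. Regular splittings are weak regular of both types. Shen and Huang [12] and Song and Song [13] studied type I, and Hou [7] and Wang [16] extended their results to a proper cone $K$. Type II was treated by Shekhar, Giri and Mishra [10], and for cones by Shekhar, Mishra and Mishra [11]. In this paper all inequalities are entrywise, that is, $K=\mathbb R^n_+$.

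The comparison theorems in these works rank two given splittings. They do not say how much can be gained in total. The experiments of [11] show what is at stake. They use two sparse triangular matrices $P$ for the Poisson equation, and on an $80\times80$ grid they give $\varrho(W)=0.9990$ for Gauss–Seidel and $0.9498$ for SOR. These reflect gaps $1-\varrho(W)$ of orders $h^2$ and $h$. Can a triangular splitting that satisfies the sign conditions reach the second order?

The closest earlier result is due to Varga [14], [15]. His theorems imply that no regular triangular splitting of this matrix beats consistently ordered Gauss–Seidel. Gemignani and Poloni [5] compare regular splittings of Hessenberg $M$-matrices. We know of no corresponding limit for weak splittings, where $P-A$ may have negative entries. Sparsity alone does not prevent fast iterations: without sign conditions, Lee, Peng and Spielman [9] approximate $A$ within a constant factor by a product of two triangular matrices with $O(n)$ entries.

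For the Poisson matrix and triangular $P$, our aims are to

(i) prove that splittings of both types have gap at most $24h$;

(ii) construct a splitting of both types with gap at least $h/6$;

(iii) prove that splittings of either type have gap $O(h^2)$ when $P$ has $O(n)$ nonzero entries.

Together with Varga's result and an elementary example, this gives the order of the best gap in each class.

| Class | Any triangular $P$ | At most $kn$ nonzeros, $k\ge3$ fixed |
|---|---|---|
| Regular | $h^2$ (Varga) | $h^2$ (Varga) |
| Weak of both types | $h$ (Theorems 3.2, 3.3) | $h^2$ (Theorem 3.4) |
| Weak of type II, or of type I | $1$ (Example 3.2) | $h^2$ (Theorem 3.4) |

The table is unchanged if "weak" is replaced by "weak regular". Section 2 collects notation and known facts. Section 3 treats the three aims in turn, and Section 4 discusses the scope of the results.

## 2. Preliminaries

For a double splitting put

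$$H=P^{-1}(R+S)=I-P^{-1}A,\qquad T=(R+S)P^{-1}=I-AP^{-1}.$$

These matrices are similar. Type I gives $H\ge0$, and type II gives $T\ge0$. If $S=O$, then $\varrho(W)=\varrho(H)$.

**Lemma 2.1** ([1]). *Let $X\ge0$ be a square matrix.*

(i) *$\varrho(X)$ is an eigenvalue with a nonnegative eigenvector, and no principal submatrix has a larger spectral radius.*

(ii) *If $Xv\ge\alpha v$ with $0\ne v\ge0$, then $\varrho(X)\ge\alpha$. If $Xv\le\beta v$ with $v>0$, then $\varrho(X)\le\beta$.*

(iii) *If $\varrho(X)<1$, then $(I-X)^{-1}\ge I$, and this inverse has spectral radius $1/(1-\varrho(X))$.*

The first part of the next lemma is essentially in [11, Section 3].

**Lemma 2.2.** *A double weak splitting of either type satisfies $\varrho(W)\ge\min\{1,\varrho(H)\}$. If $R=S$ and $\varrho(H)<1$, then $\varrho(W)^2\le\varrho(H)$.*

*Proof.* For type I, let $v$ be a Perron vector of $H$ and apply Lemma 2.1(ii) to $W$ and $(v^\top,v^\top)^\top$. For type II, conjugate $W$ by $\operatorname{diag}(P,P)$ and use $T$ in place of $H$.

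If $R=S$, each eigenvalue $\lambda$ of $W$ satisfies $2\lambda^2u=(\lambda+1)Hu$ for some $u\ne0$. Hence $2|\lambda|^2\le(|\lambda|+1)\varrho(H)$. This gives first $|\lambda|<1$ and then $|\lambda|^2\le\varrho(H)$. ∎

Let $N\ge2$, $\Omega=\{1,\dots,N\}^2$, $n=N^2$ and $h=1/(N+1)$. The *Poisson matrix* is indexed by the sites of $\Omega$. It has diagonal entries $4$, entries $-1$ for neighbouring sites, and zeros elsewhere. For this matrix, $v^\top Av$ is the sum of $(v_x-v_y)^2$ over all lattice edges, with $v=0$ outside $\Omega$.

We call $P$ *triangular* if $\Omega$ has a total order $\prec$ such that $P_{xy}\ne0$ implies $y\preceq x$. We read $y\prec x$ as "$y$ is earlier than $x$". Since the Poisson matrix is symmetric, transposing a splitting exchanges the two types. It preserves triangularity and the number of nonzeros. It also preserves $\varrho(W)$, because the eigenvalues of $W$ are the roots of $\det(\lambda^2P-\lambda R-S)$.

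**Theorem 2.1** (Varga [14], [15, Chapters 3 and 4]). *If $A^{-1}\ge0$ and $A=P_1-V_1=P_2-V_2$ are regular splittings with $V_1\le V_2$, then $\varrho(P_1^{-1}V_1)\le\varrho(P_2^{-1}V_2)<1$. For the Poisson matrix, the Gauss–Seidel factor is at least $\cos^2\pi h$ in every ordering, with equality in the natural and red–black orderings.*

In a regular splitting, a triangular $P$ dominates the corresponding triangular part of $A$. So the best gap in the regular class is exactly $\sin^2\pi h$. Gauss–Seidel attains it with $S=O$ and fewer than $3n$ nonzeros.

Subsection 3.3 uses the simple random walk $(X_i)$ on $\mathbb Z^2$. Distances are in the maximum norm, and $B(x,r)=\{z\in\mathbb Z^2:\|z-x\|\le r\}$. A function is *harmonic* at a point if its value there is the mean over the four neighbours. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

**Lemma 2.3** ([8, Sections 1.6 and 1.7]).

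(i) *There are a function $g$ on $\mathbb Z^2$ and a constant $c_0$ such that $g(0)=0$, $g=\pi/2$ at the neighbours of $0$, and, at every $z\ne0$, $g$ is harmonic and $|g(z)-\ln\|z\||\le c_0$.*

(ii) *(Harnack's inequality.) If $f\ge0$ is harmonic on $B(z,r)$, then $f(z)\ge cf(z')$ for all $z'\in B(z,r/2)$.*

Let $\Lambda$ be finite, $w,z\in\Lambda$, and let $\tau$ be the exit time from $\Lambda$. Optional stopping gives

$$\mathbb E_w\#\{i<\tau:X_i=z\}=\frac2\pi\bigl(\mathbb E_w\,g(X_\tau-z)-g(w-z)\bigr).\tag{2.1}$$

Suppose also that $\Lambda$ has diameter less than an integer $r\ge2$, that $|E|\le\ell$, and that $\operatorname{dist}(w,E)\ge d$ with $1\le d\le r$. Then

$$\Pr\nolimits_w(\text{the walk visits }E\text{ before }\tau)\le\ell\,\frac{\ln(r/d)+2c_0}{\ln r}.\tag{2.2}$$

Indeed, for $y\in E\cap\Lambda$, stop $g(X_i-y)$ when $\|X_i-y\|\in\{0,r\}$. The probability $p$ of stopping at $y$ satisfies $\ln d-c_0\le(1-p)(\ln r+c_0)$. Summing the resulting bounds over $y$ gives (2.2).

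## 3. Main results

### 3.1. Comparison results for splittings of both types

We first show that, with two blocks, block Gauss–Seidel is optimal among splittings of both types. This holds for every non-singular $M$-matrix.

**Theorem 3.1.** *Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ be a non-singular $M$-matrix with square diagonal blocks. Let $A=P-R-S$ be a double weak splitting of both types with $P_{12}=O$. Then*

$$\varrho(W)\ge\varrho_0:=\varrho(A_{22}^{-1}A_{21}A_{11}^{-1}A_{12}).$$

*Proof.* Put $M=P^{-1}$. Then $M_{12}=O$, $MA\le I$ and $AM\le I$. The $(1,1)$ block of the first inequality and the second block row of the second give

$$M_{11}A_{11}\le I,\qquad A_{22}M_{21}\le-A_{21}M_{11},\qquad A_{22}M_{22}\le I.$$

The matrices $A_{11}^{-1}$, $A_{22}^{-1}$ and $-A_{21}$ are nonnegative. Hence

$$M\le\begin{pmatrix}A_{11}^{-1}&O\\-A_{22}^{-1}A_{21}A_{11}^{-1}&A_{22}^{-1}\end{pmatrix}=P_0^{-1},\qquad P_0=\begin{pmatrix}A_{11}&O\\A_{21}&A_{22}\end{pmatrix}.$$

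The splitting $A=P_0-(P_0-A)$ is regular and has factor $\varrho_0<1$. We finish with the known comparison argument for splittings of different types ([18], [3], [11, Theorem 3.11]). Let $f$ be a Perron vector of $I-AP_0^{-1}\ge0$, and put $u=A^{-1}f\ge0$. Then $P_0^{-1}f=(1-\varrho_0)u$, so

$$Hu=u-Mf\ge u-P_0^{-1}f=\varrho_0u .$$

Lemmas 2.1 and 2.2 give the claim. ∎

Theorem 3.1 applies to a triangular $P$ at every cut of its ordering. For the Poisson matrix in a red–black ordering, it gives $\varrho(W)\ge\cos^2\pi h$, however dense $P$ is. For an arbitrary ordering we choose a cut that crosses many central edges.

**Theorem 3.2.** *Every double weak splitting of both types of the Poisson matrix with triangular $P$ satisfies $\varrho(W)\ge1-24h$.*

*Proof.* We may assume $N+1>24$. Choose an integer $r$ with $1/4\le rh\le1/3$, and put

$$v_x=\min\{r,\ x_1,\ x_2,\ N+1-x_1,\ N+1-x_2\}.$$

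Then $v=r$ on a central square of side $m=N+2-2r$, and

$$\mathcal E:=v^\top Av=\sum_{s=1}^r4(N+2-2s)=4r(N+1-r).$$

Take the shortest initial segment of the ordering that contains a full row or a full column of this square. By symmetry, suppose it contains a row. Each of the $m-1$ columns not through its last site meets the segment and, by minimality, is not contained in it. So at least $m-1$ edges of the square join the segment to its complement.

Partition $A$ and $v$ according to this segment. Then $P_{12}=O$ and

$$\beta:=-v_1^\top A_{12}v_2\ge(N+1-2r)r^2 .$$

Since $A$ is symmetric positive definite,

$$\sqrt{\varrho_0}=\|A_{11}^{-1/2}A_{12}A_{22}^{-1/2}\|_2\ge\frac{2\beta}{v_1^\top A_{11}v_1+v_2^\top A_{22}v_2}=\frac{2\beta}{2\beta+\mathcal E}.$$

Therefore

$$1-\varrho_0\le\frac{\mathcal E}{\beta}\le h\Bigl(\frac4{rh}+\frac4{1-2rh}\Bigr)\le24h .$$

The last step holds because the bracket is convex in $rh$ and equals $24$ at $1/4$ and at $1/3$. Now apply Theorem 3.1. ∎

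With three blocks, Gauss–Seidel is no longer optimal.

**Example 3.1.** Let

$$A=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad P^{-1}=\frac16\begin{pmatrix}3&0&0\\2&4&0\\1&2&3\end{pmatrix},\qquad R=P-A,\quad S=O.$$

Then

$$H=\begin{pmatrix}0&1/2&0\\0&0&2/3\\0&0&1/3\end{pmatrix},\qquad T=\begin{pmatrix}1/3&2/3&0\\0&0&1/2\\0&0&0\end{pmatrix}.$$

The splitting is weak regular of both types and has $\varrho(W)=1/3$. The Gauss–Seidel factor is $1/2$.

### 3.2. A splitting of both types with the order of SOR

We now show that Theorem 3.2 is sharp up to its constant.

**Theorem 3.3.** *For the Poisson matrix there is an explicit $P$, lower triangular in the natural ordering, such that*

$$P^{-1}\ge0,\qquad H\ge0,\qquad T\ge0,\qquad\varrho(H)\le1-h/6 .$$

*The choices $(R,S)=(P-A,O)$ and $R=S=(P-A)/2$ give double weak regular splittings of both types, with $\varrho(W)\le1-h/6$ and $\varrho(W)\le1-h/12$, respectively.*

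*Proof.* Write $A$ in block tridiagonal form with off-diagonal blocks $-I$ and diagonal blocks $J=\operatorname{tridiag}(-1,4,-1)$ of order $N$.

*Step 1: auxiliary matrices.* Put $Z_1=O$ and $Z_{i+1}=(J-Z_i)^{-1}$. If $Z_i\ge0$ has row sums at most $1$, then so does

$$Z_{i+1}=\frac14\sum_{p\ge0}\Bigl(\frac{4I-J+Z_i}{4}\Bigr)^p .$$

The series is monotone in $Z_i$. Hence the $Z_i$ increase to a limit $Z$, which satisfies $Z^2+I=JZ$.

Put $\Phi_0=O$, $\Phi_1=I$ and $\Phi_{i+1}=J\Phi_i-\Phi_{i-1}$. All these matrices are symmetric and commute. Induction shows, for $i\ge1$, that $\Phi_i$ is invertible, that $Z_i=\Phi_{i-1}\Phi_i^{-1}$, and that $\Phi_i^2-\Phi_{i-1}\Phi_{i+1}=I$. In particular,

$$O\le\Phi_j\Phi_i^{-1}=Z_{j+1}\cdots Z_i\le Z^{i-j}\qquad(0\le j\le i,\ i\ge1).\tag{3.1}$$

Taking $j=1$ gives $\Phi_i^{-1}\ge0$.

*Step 2: definition of $P$.* For $1\le j\le N$ and $j\le i\le N+1$, let

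$$F_{ij}=\Phi_j\Phi_i^{-1}+\Phi_{N+1-i}\Phi_{N+1-j}^{-1}-Z^{i-j}.$$

Then $F_{jj}=I$, and $F_{N+1,j}\le O$ by (3.1). Define the block matrix $M$ by

$$M_{ij}=\tfrac14\max\{F_{ij},O\}\quad(j\le i\le N),\qquad M_{ij}=O\quad(i<j),$$

with the maximum taken entrywise. Its diagonal blocks are $I/4$, so $M$ is nonnegative, lower triangular and non-singular. Put $P=M^{-1}$.

*Step 3: the sign conditions.* Let $j<i\le N$. The last two terms of $F_{ij}$ satisfy the three-term recurrence in $i$. The first term, with $\Phi_i^2-\Phi_{i-1}\Phi_{i+1}=I$, gives

$$\begin{aligned}F_{i-1,j}+F_{i+1,j}-JF_{ij}&=J\Phi_j(\Phi_{i-1}\Phi_i\Phi_{i+1})^{-1}\\&=(\Phi_{j-1}+\Phi_{j+1})\Phi_i^{-1}\,\Phi_{i-1}^{-1}\,\Phi_{i+1}^{-1}\ge O.\end{aligned}\tag{3.2}$$

Consider $(AM)_{xy}=4M_{xy}-\sum_{z}M_{zy}$, where $z$ runs over the neighbours of $x$ in $\Omega$. This entry is at most $1$ if $x=y$, and at most $0$ if $M_{xy}=0$.

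In the remaining case, $(x,y)$ lies in a block with $j<i$, and $4M_{xy}$ equals the corresponding entry of $F_{ij}$. The neighbouring entries of $4M$ dominate those of $F$. This includes the boundary $i+1=N+1$, where $M$ is read as zero and $F\le O$. So (3.2) gives $(AM)_{xy}\le0$. Thus $T=I-AM\ge0$.

Let $\Pi$ reverse the order of the blocks. The blocks $F_{ij}$ are symmetric and $F_{N+1-j,N+1-i}=F_{ij}$ for $j\le i\le N$, so $M^\top=\Pi M\Pi$. Since $\Pi A\Pi=A$, we get $H^\top=\Pi T\Pi\ge0$.

*Step 4: the rate.* Let $\psi=(\sin l\pi h)_{l=1}^N>0$. Then $J\psi=2\cosh\theta\,\psi$, where $\sinh(\theta/2)=\sin(\pi h/2)$. In particular $0<\theta\le\pi h$.

Fix $i\le N$ and put $i'=N+1-i$, $w=ii'h$ and $t=i-j$. Then $F_{ij}\psi=\varphi_t\psi$, where

$$\varphi_t=\frac{\sinh(i-t)\theta}{\sinh i\theta}+\frac{\sinh i'\theta}{\sinh(i'+t)\theta}-e^{-t\theta}.$$

Concavity of $1-e^{-2s}$ gives $\sinh a/\sinh b\ge e^{a-b}a/b$ for $0<a\le b$. Hence

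$$\varphi_t\ge e^{-t\theta}\Bigl(1-\frac ti-\frac t{i'}\Bigr)=e^{-t\theta}\Bigl(1-\frac tw\Bigr).$$

Since $w<i$ and $w\theta\le\pi/4<1$,

$$\sum_{0\le t<w}\varphi_t\ge\int_0^w(1-t\theta)\Bigl(1-\frac tw\Bigr)dt=\frac w2-\frac{\theta w^2}6\ge\frac w3 .$$

Let $f$ have all blocks equal to $\psi$, and let $u$ have blocks $\frac12ii'\psi$. The last estimate shows that block $i$ of $Mf$ is at least $w\psi/12$. In other words, $Mf\ge\frac h6u$. Also $Au\ge f$, so $v=A^{-1}f$ satisfies $0<v\le u$. Therefore

$$Hv=v-Mf\le(1-h/6)v .$$

Lemmas 2.1(ii) and 2.2 complete the proof. ∎

### 3.3. Sparse splittings of type II

From now on $A$ is the Poisson matrix. Fix an ordering and put $U_y=\{z\in\Omega:z\succeq y\}$. For the walk started at $y$, define:

- $4\Gamma_{zy}$, the expected number of visits to $z$ before leaving $U_y$;
- $\Theta_{yz}$, the probability that the first site outside $U_y$ is $z\in\Omega$.

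Column $y$ of $\Gamma$ is column $y$ of the inverse of the principal submatrix of $A$ on $U_y$, extended by zeros. So $\Gamma\ge0$ is lower triangular with positive diagonal, and $\Theta\ge0$ is strictly lower triangular.

Put $L=I-\Theta$. Splitting according to the last step before the exit from $U_y$ gives $A\Gamma=L^\top$. The matrix $\Gamma^\top A\Gamma=L\Gamma$ is symmetric and triangular, hence diagonal. With $D=\operatorname{diag}(1/\Gamma_{yy})$, we obtain

$$A\Gamma=I-\Theta^\top,\qquad L^{-1}=\Gamma D,\qquad A^{-1}=L^{-1}\Gamma^\top .\tag{3.3}$$

This is the triangular factorization of $A$, read in the manner of ladder variables [4, Chapter XII].

**Example 3.2.** Take $P=\Gamma^{-1}$ and $R=S=(P-A)/2$. Then $T=\Theta^\top$ is nonnegative and nilpotent. The splitting is weak regular of type II, and $\varrho(W)=0$ by Lemma 2.2. Its transpose is of type I. Thus neither type can be dropped from Theorem 3.2.

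The gains in Example 3.2 and Theorem 3.3 both disappear when $P$ has a bounded average number of entries per row.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $A=P-R-S$ be a double weak splitting of the Poisson matrix, of type I or of type II. If $P$ is triangular and has at most $kn$ nonzero entries, then*

$$\varrho(W)\ge1-\exp(e^{Ck})\,h^2 .$$

We prepare the proof with two lemmas. Use an ordering in which $P$ is lower triangular, and put

$$E_x=\{y\prec x:P_{xy}\ne0\}.$$

Until it leaves $\Omega$, the walk has a *record* whenever it visits a site earlier than all the sites it has visited before. The starting site counts as a record. Successive records form a Markov chain with transition matrix $\Theta$.

The first lemma gives a bound that depends only on the ordering and the pattern of $P$, and not on the values of its entries.

**Lemma 3.1.** *Let $P$ be triangular, $T\ge0$ and $\varrho(T)<1$. Put $Q=(I-T)^{-1}=PA^{-1}$. Start the walk at $x$, and let $\zeta$ be the first time that it leaves $\Omega$ or has a record in $E_x$. Then*

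$$Q_{xz}\ge\frac1{4\Gamma_{xx}}\,\mathbb E_x\#\{i<\zeta:X_i=z\}.$$

*Proof.* Let $U=U_y$. Triangularity gives $T_{UU}=I-A_{UU}(P_{UU})^{-1}$. By Lemma 2.1,

$$P_{UU}(A_{UU})^{-1}=(I-T_{UU})^{-1}\ge I .$$

Column $y$ of this matrix, extended by zeros, is column $y$ of $P\Gamma$. Thus $P\Gamma\ge I$, and (3.3) gives $PL^{-1}\ge D$.

Let $b$ be row $x$ of $PL^{-1}$. Then $b\ge0$, $b_x\ge1/\Gamma_{xx}$ and

$$b_y=P_{xy}+\sum_{w\succ y}b_w\Theta_{wy}.$$

Let $p_y$ be the probability of a record at $y$ before time $\zeta$. We have $p_x=1$, and $p_y=0$ if $y\succ x$ or $y\in E_x$. For all other $y$, we have $P_{xy}=0$ and $p_y=\sum_{w\succ y}p_w\Theta_{wy}$. Induction from the last site to the first gives $b_y\ge p_y/\Gamma_{xx}$. By (3.3),

$$Q_{xz}=\sum_yb_y\Gamma_{zy}\ge\frac1{4\Gamma_{xx}}\sum_yp_y\,4\Gamma_{zy}.$$

Cutting the time interval $[0,\zeta)$ at the records shows that the last sum is the stated expectation. ∎

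It remains to show that, for many $x$, the walk can spend a time of order $n$ in $\Omega$ without a record in $E_x$. Asking it to avoid $E_x$ altogether would lose a factor $\ln N$, since the planar walk is recurrent. Instead we steer it to a site earlier than the nearby points of $E_x$. After that, visits to those points are harmless. Related multiscale estimates for avoiding a finite set appear in [2].

Fix $0<\delta\le1/8$ with

$$\frac2\pi\Bigl(\ln\frac1{16\delta}-2c_0\Bigr)\ge1.\tag{3.4}$$

Let $\ell_0$ be a sufficiently large absolute integer, and consider an integer $\ell$ with

$$\ell\ge\ell_0,\qquad\ln N\ge\ell^3.\tag{3.5}$$

A site $x$ is *central* if it is within $\delta N$ of the centre of $\Omega$. In that case $B(x,N/4)\subset\Omega$. A central site $x$ is *typical* if, for every integer $r\ge e^{\ell^2}$ with $r^2\le N/4$, the earliest site of $B(x,r^2)$ lies outside $B(x,r)$.

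Given $x$ and a set $E$ with $|E|\le\ell$, write $\Sigma_r=\{z:\|z-x\|=r\}$. Call an integer $r$ *clear* if $\operatorname{dist}(\Sigma_r,E)\ge r/(8\ell)$. Every interval $[s,2s]$ with $s\ge8\ell$ contains a clear integer. Indeed, at most $s/2+\ell$ integers lie within $s/(4\ell)$ of one of the numbers $\|y-x\|$, $y\in E$.

**Lemma 3.2.** *Assume (3.5). Let $x$ be typical and $|E|\le\ell$. Suppose that $x$ lies on a horizontal segment of $\ell+1$ sites disjoint from $E$. Let $r_*\in[\delta N,2\delta N]$ be clear. With probability at least $e^{-C\ell^3}$, the walk from $x$ reaches $\Sigma_{r_*}$ with no record in $E$.*

*Proof.* Choose a clear $r_0\in[e^{\ell^2},2e^{\ell^2}]$. By (3.5), $r_0<r_*$.

*Step 1: reaching $\Sigma_{r_0}$.* Let $f(z)$ be the probability of reaching $\Sigma_{r_0}$ from $z$ without visiting $E$. This function is harmonic on $B(x,r_0-1)\setminus E$. One of the $\ell+1$ disjoint sectors

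$$\{x+(a,b):a>0,\ |b/a-i/\ell|<1/(2\ell)\},\qquad i=0,\dots,\ell,$$

misses $E$. For this $i$, put $z_m=x+m(\ell,i)$. The sector contains $B(z_m,m/5)$, because on this box $|b/a-i/\ell|\le2/(5\ell-1)$.

Put $m_0=20\ell$ and $m_1=\lfloor r_0/(2\ell)\rfloor$. Estimate (2.2), with $r=3r_0$ and $d=r_0/(20\ell)$, gives $f(z_{m_1})\ge1/2$. Harnack's inequality gives $f(z_m)\ge cf(z_{m'})$ whenever $m_0\le m\le m'\le m_1$ and $m'-m\le m/(10\ell)$. A chain of $O(\ell\ln r_0)=O(\ell^3)$ such steps joins $m_0$ to $m_1$. So $f(z_{m_0})\ge e^{-C\ell^3}$.

Some vertical line through the given segment misses $E$. So does some horizontal line through $B(z_{m_0},4\ell)$, and so does that box. Hence a path of length $O(\ell^2)$ joins $x$ to $z_{m_0}$ outside $E$. Each of its steps costs a factor $1/4$, and therefore $f(x)\ge e^{-C\ell^3}$.

*Step 2: crossing an annulus.* Let $r\ge r_0$ be clear, and let $r<r'\le r^9$ with $r'$ an integer. We claim that from any point of $\Sigma_r$, the walk reaches $\Sigma_{r'}$ without visiting $E$ with probability at least $2^{-16\ell}$.

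Choose a clear $r''\in[r^{1+1/(4\ell)},2r^{1+1/(4\ell)}]$. By (2.2), the probability of visiting $E$ before leaving $B(x,r'')$ is at most

$$\frac14+\frac{\ln(48\ell)+2c_0}{\ell}\le\frac12 .$$

Repeat this $16\ell$ times. Since $(1+1/(4\ell))^{16\ell}\ge16$, the claim follows.

*Step 3: finding an earlier site.* Let $r\ge r_0$ be clear, with $r^8\le N/4$, and suppose that $B(x,r^8)\setminus B(x,r)$ misses $E$. Let $o$ be the earliest site of $B(x,r^4)$, and put $d=\|o-x\|$. Since $x$ is typical, $r^2<d\le r^4$. So $o$ is earlier than every site of $B(x,r)$.

We claim that from any point of $\Sigma_r$, the walk visits $o$ before $E\cup\Sigma_{r^8}$ with probability at least $2^{-16\ell}/5$. By Step 2, it reaches $\Sigma_d$ without visiting $E$ with probability at least $2^{-16\ell}$. From there, stop it on $\{o\}\cup\Sigma_r\cup\Sigma_{d^2}$, and consider

$$u(z)=2g(z-x)-3g(z-o)+2\ln d .$$

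This function is harmonic away from $x$ and $o$. By Lemma 2.3,

$$u\ge\ln d-C\ \text{ on }\Sigma_d,\qquad u\le C\ \text{ on }\Sigma_r\cup\Sigma_{d^2},\qquad u(o)\le4\ln d+C .$$

By optional stopping, the walk stops at $o$ with probability at least $1/5$. On that event it has stayed in the annulus free of $E$. This proves the claim.

*Step 4: combining the scales.* Let $r_{j+1}$ be the smaller of $r_*$ and a clear integer in $[r_j^8,2r_j^8]$, and stop on reaching $r_*$. Stage $j$ of the walk runs from its first arrival at $\Sigma_{r_j}$ to its first arrival at $\Sigma_{r_{j+1}}$. Call the stage *occupied* if it is the last one or if $B(x,r_{j+1})\setminus B(x,r_j)$ meets $E$. There are at most $\ell+1$ occupied stages, and at most $\ell+1$ maximal runs of unoccupied stages.

Require the event of Step 1 initially. Require the event of Step 2 in each occupied stage, and that of Step 3 in the first stage of each unoccupied run. By the strong Markov property, all these events occur with probability at least

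$$e^{-C\ell^3}\bigl(2^{-16\ell}/5\bigr)^{2\ell+2}\ge e^{-C'\ell^3}.$$

On their intersection, $E$ can be visited only during unoccupied runs. In a run beginning with stage $j$, the only accessible points of $E$ lie in $B(x,r_j)$. They are visited only after a site earlier than all of them, so none of these visits is a record. ∎

*Proof of Theorem 3.4.* By transposition we may assume type II. We may also assume $\varrho(W)<1$, so that $\varrho(T)\le\varrho(W)<1$ by Lemma 2.2. Note that $k\ge1$.

We first choose a scale, in the spirit of the lower bound for elimination fill in [6]. Put $\eta=\delta^2/16$ and $n_\ell=\#\{x:|E_x|>\ell\}$. Then $\sum_\ell n_\ell\le kn$, whereas the sum of $1/\ell$ over $\ell_0\le\ell\le\ell_0e^{k/\eta}$ exceeds $k/\eta$. So some $\ell$ in this range has

$$n_\ell\le\eta n/\ell .$$

Since $1/n\le4h^2$, it suffices to prove

$$1-\varrho(T)\le e^{C\ell^3}/n.\tag{3.6}$$

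This is trivial if $\ln N<\ell^3$, so assume (3.5).

Next we count the central sites that are not typical. Suppose that $x$ fails the definition at a radius $r$ with $2^i\le r<2^{i+1}$. Then some $o\in B(x,2^{i+1})$ is the earliest site of $B(o,4^i/2)$. Sites with the latter property are more than $4^i/2$ apart. As $4^i\le N$, there are $O(n16^{-i})$ of them, and each accounts for $O(4^i)$ sites $x$. Summing over $2^{i+1}>e^{\ell^2}$ bounds the number of such $x$ by $O(ne^{-2\ell^2})\le\eta n/\ell$.

The central sites form a square of side at least $\delta N$. It contains at least $4\eta n/\ell$ disjoint horizontal segments of $\ell+1$ sites. Take the earliest site of each segment, and discard those that are not typical or have $|E_x|>\ell$. The remaining set $Y$ satisfies $|Y|\ge2\eta n/\ell$.

Fix $x\in Y$. All points of $E_x$ are earlier than $x$, so $E_x$ misses the segment of $x$. Lemma 3.2 applies with $E=E_x$. With probability at least $e^{-C\ell^3}$, the walk arrives at some $w\in\Sigma_{r_*}$ before time $\zeta$.

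Every $z\in Y$ is within $4\delta N$ of $w$, and more than $N/4$ from the complement of $\Omega$. By (2.1) and (3.4), the walk from $w$ makes at least $|Y|$ visits to $Y$ in expectation before leaving $\Omega$. By (2.2), it visits $E_x$ before leaving with probability $O(\ell^{-2}\ln\ell)$. The expected exit time from any site $z$ is

$$4(A^{-1}\mathbf 1)_z\le2z_1(N+1-z_1)\le2n .$$

So the expected number of visits to $Y$ before the walk from $w$ meets $E_x$ or leaves $\Omega$ is at least

$$2\eta n/\ell-O(n\ell^{-2}\ln\ell)\ge\eta n/\ell .$$

It remains to bound $\Gamma_{xx}$. Put $r=\lceil e^{\ell^2}\rceil$. Since $x$ is typical, a lattice path of length at most $2r^2$ joins $x$ to an earlier site. Column $x$ of $\Gamma$, call it $u$, vanishes at that site and satisfies $u^\top Au=u_x$. The Cauchy–Schwarz inequality along the path gives $u_x^2\le2r^2u_x$. Hence $\Gamma_{xx}\le2r^2\le e^{C\ell^2}$.

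Lemma 3.1 now yields

$$\sum_{z\in Y}Q_{xz}\ge ne^{-C\ell^3}\qquad\text{for every }x\in Y .$$

By Lemma 2.1, $1/(1-\varrho(T))=\varrho(Q)\ge\varrho(Q_{YY})\ge ne^{-C\ell^3}$. This is (3.6). ∎

## 4. Concluding remarks

For triangular double splittings of the Poisson matrix with entrywise sign conditions, the results have the following consequences and limits.

- The regular class, the class of both types, and the class of type II have best gaps of three different orders: $h^2$, $h$ and $1$. In the middle class the order is that of optimal SOR. We do not claim that the constants $1/6$ and $24$ are sharp.

- With $O(n)$ nonzeros in $P$, all these classes have the order of Gauss–Seidel. No comparison theorem within them can then improve on the Gauss–Seidel gap by more than a constant factor. In particular, the matrices $P$ of Theorem 3.3 must have superlinearly many entries. They are extremal examples rather than practical solvers.

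- Theorem 3.4 cannot hold for all cones. For a relaxation parameter just below the optimal one, the naturally ordered SOR iteration matrix has a simple, positive, strictly dominant eigenvalue [15, Chapter 4]. So $T$ leaves some proper cone $K$ invariant [1, Chapter 1], and $R=S$ gives a double $K$-weak splitting of type II with gap of order $h$.

- The proof of Theorem 3.4 uses triangularity in Lemma 3.1. It does not cover matrices $P$ given as products of two sparse triangular factors.
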